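\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Aff}{\mathrm{Aff}}

\begin{document}

\begin{center}
{\large\bf Symmetry and Restricted Solvability:\\[0.3em]
The Most Symmetric Strongly Monotonic Orders\\[0.3em] on a Product of Open Intervals}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Luce and Narens asked what becomes of their theory of symmetry in conjoint measurement when unrestricted solvability is weakened. This paper presents three theorems for a complete, transitive, strongly monotonic and restrictedly solvable relation on a product of $n\ge2$ open real intervals. No cancellation axiom and no smoothness is assumed. Theorem 1 shows that the factorwise changes of scale preserving the relation form a Lie group of dimension at most $n+1$. In a suitable scale, this group is affine on every factor on which it is transitive. Theorem 2 shows that the group has one, three or uncountably many orbits, and lists all relations with one or three. They are represented by a sum, a sum plus or minus a product, a sum plus a two-sided power of another sum, or the minimum or maximum of two linear forms. Only the second violates unrestricted solvability. Theorem 3 lists all the groups that occur for two factors: seven groups and a one-parameter family.

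\medskip
\noindent{\it JEL Classification:} C00, D01, D63

\noindent{\it 2020 Mathematics Subject Classification:} 91C05, 91B08, 57S20, 39B22

\noindent{\it Key Words:} restricted solvability, conjoint measurement, scale type, factorizable automorphism.

\tableofcontents

\bigskip
\begin{quote}\small
Relational structures are classified in terms of richness and redundancy of their automorphism groups (i.e., in terms of their symmetries).

\hfill Luce and Narens (1983, p.~44)
\end{quote}

\section{Introduction}

Measurement theory has two routes from an ordering to a numerical law. The first imposes cancellation axioms, as in Debreu (1960) and Krantz, Luce, Suppes and Tversky (1971). The second asks which changes of scale leave the ordering intact, and derives the law from these symmetries. It underlies dimensional analysis, the theory of scale types in psychology, and the theory of informational invariance in welfare economics.

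Luce and Cohen (1983) and Luce and Narens (1983) developed the second route for two-factor conjoint structures under \emph{unrestricted} solvability, by which any change in one factor can be compensated in the other. This axiom fails as soon as the effect of a factor is bounded on one side. Luce and Narens (1983, p.~47) warned that weakening it is more than a technical matter, and asked what possibilities then arise. Ghosh, Khan and Uyan{\i}k (2022) return to this question. They show that, for monotonic and order dense weak orders on suitable Euclidean domains, \emph{restricted} solvability is equivalent to continuity. Other work on weak solvability, such as Gonzales (2000, 2003), follows the first route. Here we use the equivalence of Ghosh, Khan and Uyan{\i}k to take up the question where it was posed, in the theory of symmetry.

We consider strongly monotonic, restrictedly solvable weak orders on a product of $n\ge2$ open intervals. Theorem 1 shows that a symmetry is determined by its effect on two alternatives, and that the symmetries depend on at most $n+1$ real parameters. Theorem 2 is the central result. Say that two alternatives are of the same type if a symmetry carries one to the other. If there are only countably many types, then there are one or three, and the ordering belongs to one of four explicit families. Each family contains a familiar model: the additive model, the dual-distributive polynomial $x+yz$, a power value function with loss aversion, and two-outcome rank-dependent utility. The family of $x+yz$ is exactly what is gained by weakening solvability. Theorem 3 makes no assumption on the number of types and determines all the symmetry groups of two-factor structures.

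The closest earlier results are of three kinds. Narens (1981) and Alper (1987) show that a group of increasing homeomorphisms of the line is affine in a suitable scale if it is transitive and \emph{finitely unique}, meaning that its elements are determined by their values at any $N$ points for some fixed $N$. Cohen and Narens (1979) and Luce and Narens (1985) prove uniqueness and classification theorems for binary operations, where a single change of scale is applied to both arguments and to the value. The dual bilinear form is due to the latter. Luce and Cohen (1983) allow different changes of scale on two factors, under unrestricted solvability and hypotheses of homogeneity and uniqueness. Finally, in geometry a two-factor structure is a three-web. Cartan (1908) showed that the infinitesimal symmetries of a smooth planar three-web form an algebra of dimension $0$, $1$ or $3$, and Barlotti and Strambach (1983) study the collineations of the unrestrictedly solvable webs known as nets.

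The present results are global, and require neither smoothness nor a uniqueness hypothesis. Theorems 1 and 2 hold for any number $n\ge2$ of factors. The main step is a compactness property of sequences of symmetries (Lemma \ref{trichotomy}), whose form is modelled on the convergence groups of Gehring and Martin (1987).

Section 2 fixes the terms, Section 3 states the results, Section 4 applies them and Section 5 concludes. Appendix A contains the proofs and Appendix B the examples.

\section{The Background: A Recapitulation}

\subsection{Solvability and Continuity}

Let $n\ge2$, let $X_1,\dots,X_n$ be nonempty open real intervals, and let $X=\prod_iX_i$. Elements of $X$ are \emph{alternatives}, and a \emph{box} is a product of intervals. We write $x\ll y$ if $x_i<y_i$ for all $i$.

A relation $\succsim$ on $X$ is \emph{strongly monotonic} if $x\ge y$ and $x\ne y$ imply $x\succ y$. It is \emph{unrestrictedly solvable} in factor $i$ if for all $x$ and $y_{-i}$ there is $c\in X_i$ with $(c,y_{-i})\sim x$. It is \emph{restrictedly solvable} in factor $i$ if such a $c$ exists whenever $(a,y_{-i})\succsim x\succsim(b,y_{-i})$ for some $a,b\in X_i$. When no factor is named, all factors are meant.

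\begin{definition}[Structure]
A \emph{structure} is a complete, transitive, strongly monotonic and restrictedly solvable relation $\succsim$ on a product $X$ of $n\ge2$ open real intervals.
\end{definition}

A structure is order dense. Indeed, let $x\succ y$, and lower the first coordinate of $x$ to obtain $x'$. If $x'\succ y$, then $x'$ lies strictly between $x$ and $y$. Otherwise some point of the segment from $x'$ to $x$ is indifferent to $y$, and the points between it and $x$ lie strictly between $x$ and $y$.

By Theorem 3 of Ghosh, Khan and Uyan{\i}k (2022), a complete, transitive, order dense and monotonic relation on an open box is restrictedly solvable if and only if it is continuous. By Debreu (1954), the structures are therefore exactly the relations represented by a continuous function $U$ that is strictly increasing in each variable. The range of $U$ is an open interval. We denote it by $X_0$ and call it the \emph{value line}. A \emph{scale} on $X_i$, $0\le i\le n$, is an increasing homeomorphism of $X_i$ onto $\R$.

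\subsection{Symmetry in Measurement Theory}

\begin{definition}[Symmetry]
A \emph{symmetry} of a structure is a map $g:X\to X$ that applies a bijection of $X_i$ to each coordinate $i$ and satisfies $x\succsim y\iff gx\succsim gy$.
\end{definition}

These are the factorizable automorphisms of Luce and Cohen. By strong monotonicity the bijections are increasing, hence homeomorphisms. A symmetry also acts on the value line, by $gU(x)=U(gx)$. We write $gs$ for its action on a point $s$ of any of the lines $X_0,\dots,X_n$.

The symmetries form a group $G$, to which we give the topology of pointwise convergence. For increasing homeomorphisms this is the topology of locally uniform convergence. Thus $G$ is a separable metrizable group acting continuously on $X$ and on each line. The \emph{orbit} of $x$ is $Gx=\{gx:g\in G\}$. The structure is \emph{homogeneous} if $X$ is a single orbit.

\begin{definition}[Dilation]
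A symmetry $g$ is a \emph{contraction} with \emph{centre} $p\in X$ if $g^kx\to p$ for every $x\in X$ as $k\to\infty$. It is a \emph{dilation} if $g$ or $g^{-1}$ is a contraction.
\end{definition}

For example, $x_1+\dots+x_n$ on $\R^n$ has the symmetries $x\mapsto\mu x+b$ with $\mu>0$ and $b\in\R^n$. We denote this group by $\R^n\rtimes\R_{>0}$, and by $\Aff$ when $n=1$. For $\lambda>1$, we denote by $\R\rtimes_\lambda\Z$ the subgroup of $\Aff$ in which $\mu$ is an integer power of $\lambda$.

\section{Main Results}

The first theorem holds for every structure, however few symmetries it has.

\begin{theorem}\label{lie}
Let $\succsim$ be a complete, transitive, strongly monotonic and restrictedly solvable relation on a product of $n\ge2$ open intervals, and let $G$ be its symmetry group.
\begin{enumerate}[\rm(a)]
\item A symmetry other than the identity that fixes an alternative is a dilation. In particular, two symmetries that agree at two distinct alternatives are equal.
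\item $G$ is a Lie group of dimension at most $n+1$, and its identity component is a solvable group.
\item If $G$ is transitive on $X_i$, where $0\le i\le n$, then in a suitable scale on $X_i$ every symmetry acts by an affine map, and every translation is induced by a symmetry.
\end{enumerate}
\end{theorem}

Part (c) is the conclusion of the Alper--Narens theorem, obtained without assuming finite uniqueness. Part (a) does not supply that assumption, because it concerns alternatives and not the levels of one factor. Example 4 in Appendix B shows that on a single factor finite uniqueness can fail.

The second theorem identifies the structures with many symmetries.

\begin{theorem}\label{four}
Under the hypotheses of Theorem \ref{lie}, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item The closure of some orbit has nonempty interior in $X$.
\item There are at most countably many orbits.
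\item There are exactly one or exactly three orbits.
\item $\dim G\ge n$.
\item There are scales on the factors in which $\succsim$ is represented on $\R^n$ by one of the following:
\begin{align}
&\sum_{i=1}^n x_i, \tag{A}\\
&\sum_{i\in I}x_i+\varepsilon\exp\Big(\varepsilon\sum_{j\in J}x_j\Big),\qquad \varepsilon\in\{1,-1\}, \tag{E}\\
&\sum_{i\in I}x_i+v\Big(\sum_{j\in J}x_j\Big),\qquad
v(s)=\begin{cases}s^r,&s\ge0,\\-\lambda|s|^r,&s<0,\end{cases} \tag{P}\\
&\min\{L(x),L'(x)\}\quad\text{or}\quad\max\{L(x),L'(x)\}. \tag{K}
\end{align}
Here $I,J$ partition $\{1,\dots,n\}$ into nonempty sets. In {\rm(P)}, $|J|\ge2$, $\lambda,r>0$ and $r\ne1$. In {\rm(K)}, $L$ and $L'$ are linear forms with positive coefficients which are not proportional and differ in at least two coefficients.
\end{enumerate}
There is one orbit in cases {\rm(A)} and {\rm(E)}. In cases {\rm(P)} and {\rm(K)} the orbits are a hyperplane and its two open half-spaces. The dimension of $G$ is $n+1$ in case {\rm(A)} and $n$ in the other cases. Unrestricted solvability fails in case {\rm(E)} and holds in the other cases.
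\end{theorem}

\begin{remark}
Dimension $n$ is the threshold for such a list. If $\psi$ is any function with Lipschitz constant less than $1$, then $\sum_ix_i+\psi(x_1-x_2)$ represents a structure with an $(n-1)$-dimensional group of translations.
\end{remark}

\begin{remark}
Condition (a) can be verified on a countable substructure. Let $D_i$ be dense in $X_i$. A symmetry of the restriction of $\succsim$ to $\prod_iD_i$ extends to $X$ by monotonicity, and the extension is a symmetry by continuity and strong monotonicity. So if the restriction is homogeneous, then $G$ has a dense orbit, and $\succsim$ has the form (A) or (E).
\end{remark}

For two factors, every group can be determined, including the discrete ones.

\begin{theorem}\label{eight}
Under the hypotheses of Theorem \ref{lie} with $n=2$, the topological group $G$ is isomorphic to one of
\[
\{1\},\quad \Z,\quad \Z^2,\quad \R,\quad \R\times\Z,\quad \R\rtimes_\lambda\Z\ \ (\lambda>1),\quad \Aff,\quad \R^2\rtimes\R_{>0}.
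\]
Each of these groups occurs, for every $\lambda>1$.
\end{theorem}

Example 5 shows that all three theorems fail if restricted solvability is dropped in even one factor, and that Theorems \ref{lie} and \ref{eight} fail under weak monotonicity.

\section{Some Selective Applications}

\subsection{Luce and Cohen's (1983) route from symmetry to additivity}

When does symmetry alone, with no cancellation axiom, yield an additive representation? For homogeneous structures Theorem \ref{four} gives the full answer.

\begin{proposition}
Suppose the symmetry group of a structure has a dense orbit. If $n=2$, or if the structure is unrestrictedly solvable, then it has a continuous additive representation. In general it has no additive representation if and only if it has the form {\rm(E)} with $|J|\ge2$.
\end{proposition}

Indeed, a dense orbit leaves only (A) and (E), and (E) is additive when $|J|=1$. When $j,k\in J$ are distinct and $i\in I$, the rate of substitution between $x_i$ and $x_j$ depends on $x_k$, which excludes additivity.

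For $n=3$ the two exceptions can be written as
\[
x+yz\qquad\text{and}\qquad x-\frac1{yz},\qquad x\in\R,\quad y,z>0.
\]
The first is the dual-distributive rule of Krantz and Tversky (1971), and the second is its mirror image. So the implication from homogeneity to additivity survives the weakening of solvability for two factors and fails for three.

\subsection{d'Aspremont and Gevers' (1977) characterization of utilitarianism}

A continuous, strongly Paretian social welfare ordering on $\R^n$ is a structure. Its symmetries are the lists of individual utility transformations that are irrelevant to the social ranking. d'Aspremont and Gevers derive utilitarianism from invariance under $\R^n\rtimes\R_{>0}$; see also Roberts (1980). By Theorems \ref{lie} and \ref{four}, no such ordering admits an invariance group of larger dimension, and this dimension is attained only by a sum of rescaled utilities. Moreover, the form of the transformations need not be specified in advance.

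\begin{proposition}
Let $n\ge2$. A continuous, strongly Paretian and anonymous ordering on $\R^n$ whose symmetry group has a dense orbit is represented by $\sum_if(x_i)$ for an increasing homeomorphism $f$ of $\R$.
\end{proposition}

The form (E) is unrestrictedly solvable in the factors of $I$ but not in those of $J$, so anonymity excludes it. This leaves $\sum_if_i(x_i)$, and anonymity makes each $f_i-f_j$ constant.

\subsection{Luce's (1959) possible psychophysical laws}

Luce (1959) and Acz\'el, Roberts and Rosenbaum (1986) start from prescribed scale types, such as ratio and interval scales, and solve the resulting functional equations. Theorem \ref{lie}(c) justifies this starting point. If $G$ is transitive on each factor and on the value line, then in suitable scales every invariance of the law has the form
\[
U(a_1x_1+b_1,\dots,a_nx_n+b_n)=a_0U(x)+b_0 .
\]

\subsection{Luce and Narens' (1985) dual bilinear utility}

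For $n=2$, the structures with three orbits are those of the form (K). When the coefficients of $L$ and of $L'$ each sum to one, this is dual bilinear utility, that is, rank-dependent utility for two outcomes. Its orbits are the sure outcomes and the two kinds of bets. Theorem \ref{four} derives (K) from the number of orbits alone, without assuming an interval scale. With three or more factors there is exactly one further family with three orbits, namely (P). Its function $v$ is the value function of Tversky and Kahneman (1992), with a common exponent for gains and losses.

\section{Concluding Remark}

For strongly monotonic orders on a product of open intervals, restricted solvability is enough to make the symmetry group finite-dimensional. Among the structures with countably many types of alternatives, it admits exactly one family that unrestricted solvability excludes. Two questions are not settled here. We have not classified the groups of dimension less than $n$ when $n\ge3$; in particular, we do not know whether the full group is then always a solvable group. Nor have we treated algebraic structures that do not embed densely in a structure on the continuum.

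\appendix

\section{Proofs of the Results}

We identify each of $X_0,\dots,X_n$ with $\R$ by a scale. We write $G^\circ$ for the identity component of $G$, $G_p$ for the stabilizer of $p$, and $p_0$ for $U(p)$. Besides standard topology and elementary Lie theory, we use three classical theorems.

\begin{enumerate}[(T1)]
\item (Gleason, Montgomery--Zippin, Yamabe; see Montgomery and Zippin, 1955.) A locally compact group is a Lie group if some neighbourhood of the identity contains no nontrivial subgroup.
\item (Lie; see Ghys, 2001, Section 4.1.) Let a connected Lie group act continuously and transitively on an open interval. In a suitable scale, the induced group is the group of translations, or $\Aff$, or the universal cover of $\mathrm{PSL}(2,\R)$ acting on the universal cover of the projective line.
\item (H\"older; see Ghys, 2001, Section 6.) A group acting freely on a line by increasing homeomorphisms is abelian.
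\end{enumerate}

We also use two elementary facts about a group of increasing homeomorphisms of a line. Both follow because an orbit with more than one point has no greatest or least element.

\begin{enumerate}[(F1)]
\item If the group is connected, each orbit is a point or an open interval.
\item If an orbit meets every compact interval in a finite set, it is a point or is ordered like $\Z$. Hence the stabilizer of any of its points is normal, with quotient $\{1\}$ or $\Z$.
\end{enumerate}

\begin{lemma}\label{trichotomy}
Let $g_k\in G$, and suppose that $p^k\to p$ and $g_kp^k\to q$ in $X$. Along a subsequence, one of the following holds.
\begin{enumerate}[\rm(C1)]
\item $g_k$ converges to an element of $G$.
\item $g_kx\to q$, locally uniformly in $x\in X$.
\item $g_k^{-1}x\to p$, locally uniformly in $x\in X$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le i\le n$, the map $s\mapsto s+g_ks$ is an increasing homeomorphism of $X_i=\R$. Let $\xi_i^k$ be its inverse, and put
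\[
\eta_i^k(t)=t-\xi_i^k(t)=g_k\xi_i^k(t).
\]
Both functions are increasing and their sum is the identity, so both are $1$-Lipschitz. At $t=p_i^k+g_kp_i^k$ they take the values $p_i^k$ and $g_kp_i^k$. By the Arzel\`a--Ascoli theorem we may assume that they converge locally uniformly to continuous nondecreasing functions $\xi_i,\eta_i$ whose sum is the identity.

Let $\xi,\eta:\R^n\to X$ be the product maps. Then $\xi(p+q)=p$ and $\eta(p+q)=q$. Since each $g_k$ is a symmetry and $U$ is continuous,
\begin{equation}\label{limit}
\xi(t)\prec\xi(t')\ \Longrightarrow\ \eta(t)\precsim\eta(t').
\end{equation}
Replacing $g_k$ by $g_k^{-1}$ interchanges $\xi$ and $\eta$.

\smallskip
\emph{Step 1: a flat piece.} Suppose $\eta_i$ is constant on $[a,b]$, where $a<b$. Then $\xi_i$ is strictly increasing there. Take any $t\in\R^n$ with $a<t_i<b$, and any $j\ne i$. If $t'$ is close to $t$ and differs from it only in coordinate $j$, then
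\[
\xi(a,t_{-i})\prec\xi(t')\prec\xi(b,t_{-i}).
\]
Both $\eta(a,t_{-i})$ and $\eta(b,t_{-i})$ equal $\eta(t)$, so \eqref{limit} gives $\eta(t')\sim\eta(t)$. By strong monotonicity, $\eta_j(t'_j)=\eta_j(t_j)$. As $t_j$ was arbitrary, $\eta_j$ is locally constant, hence constant. Since $n\ge2$, we can repeat the argument starting from $j$, and so $\eta_i$ is constant too.

Thus $\eta\equiv q$ and $\xi(t)=t-q$. Any compact set $B$ is contained in $\xi^k(B')$ for a fixed compact box $B'$ and all large $k$, and then $g_kB\subseteq\eta^k(B')$. This gives (C2). In the same way, a flat piece of some $\xi_i$ gives (C3).

\smallskip
\emph{Step 2: no flat piece.} Now let all $\xi_i$ and $\eta_i$ be strictly increasing. Put $D_i=\xi_i(\R)$, an open interval, and $f_i=\eta_i\circ\xi_i^{-1}$. By monotonicity, $g_ks\to f_i(s)$ for every $s\in D_i$. We claim that $D_i=\R$.

Suppose, say, that $a=\sup D_1$ is finite. Then $\eta_1(t)=t-\xi_1(t)\to+\infty$ as $t\to+\infty$, and therefore $g_ka\to+\infty$ in $X_1$. Fix $b>a$ and $y\in\prod_{j\ge2}D_j$. By continuity, choose $y''\ll y'\ll y$ in this box with $(b,y'')\succ(a,y)$. Then choose $s<s'$ in $D_1$ so close to $a$ that $(s,y)\succ(a,y')$. We have
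\[
(a,y')\prec(s,y)\prec(s',y)\prec(b,y'').
\]
For all large $k$, $g_ky''\ll f(y')$. For such a $k$ and all sufficiently large $m$, it follows that $g_k(b,y'')\ll g_m(a,y')$. Hence
\[
g_k(s',y)\prec g_k(b,y'')\prec g_m(a,y')\prec g_m(s,y).
\]
Letting first $m\to\infty$ and then $k\to\infty$ gives $f(s',y)\precsim f(s,y)$. This contradicts strong monotonicity, because $f_1(s)<f_1(s')$. A finite infimum is excluded in the same way, which proves the claim.

The same argument applied to the inverses shows that $\eta_i(\R)=\R$. So $f$ is a product of homeomorphisms of $\R$, with $g_k\to f$ and $g_k^{-1}\to f^{-1}$ pointwise. By continuity of $U$, both $f$ and $f^{-1}$ preserve $\succsim$. This is (C1).
\end{proof}

A contraction with centre $p$ attracts each line $X_i$, $0\le i\le n$, to its only fixed point $p_i$. By monotonicity the convergence is locally uniform. Consequently, the negative powers of a contraction carry any $x\ne p$ out of every compact set.

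\begin{lemma}\label{basic}
\begin{enumerate}[\rm(a)]
\item $G$ has no nontrivial compact subgroup, and every $g\ne1$ with a fixed point in $X$ is a dilation.
\item If $g_k\in G$ converges locally uniformly to a constant $q\in X$, then $g_k$ is a contraction for all large $k$.
\item If $p\ne p'$ and $B,B'\subset X$ are disjoint compact sets, then $\{g\in G:gp\in B,\ gp'\in B'\}$ is compact.
\item If $G$ contains no dilation, it acts freely and properly on $X$. In particular, its orbits are closed.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $g$ move $s\in X_i$. The monotone sequences $g^ks$ and $g^k(gs)$ have the same limit in $[-\infty,\infty]$. Hence no subsequence of $(g^k)_{k\ge1}$ converges in $G$, which proves the first assertion. If also $gp=p$, Lemma \ref{trichotomy} gives (C2) or (C3), with $q=p$, along a subsequence of the powers. Each coordinate of $g^kx$ is monotone in $k$, so the same holds for the whole sequence.

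(b) Let $B$ be a compact box with $q$ in its interior. For large $k$, $g_k$ maps $B$ into its interior. So $g_k\ne1$, and $g_k$ has a fixed point by the intermediate value theorem in each coordinate. By (a) it is a dilation. Its inverse is not a contraction, since $g_k^{-m}B\supseteq B$ for all $m\ge1$.

(c) The set is closed. Given a sequence in it, assume $g_kp\to q\in B$ and apply Lemma \ref{trichotomy}. Case (C2) is impossible because $g_kp'\in B'$. Case (C3) is impossible because $p'=g_k^{-1}(g_kp')$ would tend to $p$.

(d) The action is free by (a). By (b), only (C1) can occur in Lemma \ref{trichotomy}, and this is properness.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{lie}]
{\bf(a)} This follows from Lemma \ref{basic}(a), since a dilation has only one fixed point.

\smallskip
{\bf(b)} By Lemma \ref{basic}(c), the identity has a compact neighbourhood. By Lemma \ref{basic}(a), that neighbourhood contains no nontrivial subgroup. So $G$ is a Lie group by (T1). Being separable, it has countably many components.

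We next show that, for every $p\in X$,
\begin{equation}\label{stab}
G_p\ \text{ is trivial or isomorphic to }\Z\text{ or }\R .
\end{equation}
By (a), $G_p$ acts freely on the half-line $(p_1,\infty)\subset X_1$, so its dimension is at most $1$. If the dimension is $1$, the identity component of $G_p$ is transitive on the half-line by (F1). Freeness then makes $G_p$ connected, and it is $\R$ because it is not compact. If $G_p$ is discrete, take $s>p_1$ and apply Lemma \ref{basic}(c) with $p'=(s,p_{-1})$ and $B=\{p\}$. It shows that the orbit $G_ps$ meets each compact subinterval of the half-line in a finite set. Now (F2) gives \eqref{stab}.

The manifold $G/G_p$ maps continuously and injectively into $\R^n$. By invariance of domain its dimension is at most $n$, so $\dim G\le n+1$.

Suppose $G^\circ$ is not a solvable group. By Levi's theorem its Lie algebra has a simple subalgebra. This subalgebra is not of compact type, since it would then generate a compact subgroup. It therefore contains a copy of $\mathfrak{sl}(2,\R)$. Let $S$ be the connected Lie subgroup corresponding to this copy, and let $h\ne1$ be the exponential of a diagonal element. On each factor, either $S$ acts trivially or it has an open orbit. On an open orbit the action is of the third kind in (T2), and $h$ has infinitely many fixed points there. So $h$ fixes more than one alternative, contrary to (a).

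\smallskip
{\bf(c)} The group $G$ permutes the $G^\circ$-orbits in $X_i$ transitively. They cannot be points, because $G/G^\circ$ is countable. So they are open, and there is only one. By (b) and (T2), in a suitable scale $G^\circ$ induces the translation group or $\Aff$. In either case $G$ normalizes the translation group, which is the commutator subgroup in the second case. So each $g\in G$ satisfies $g(s+t)=gs+\tau(t)$ for some increasing additive function $\tau$. Hence $g$ is affine.
\end{proof}

\begin{lemma}\label{dil}
Let $d\in G$ be a contraction with centre $p$.
\begin{enumerate}[\rm(a)]
\item For every $g\in G$, a subsequence of $d^kgd^{-k}$ converges to an element of $G_p$. Moreover, $G=G^\circ G_p$.
\item The orbit $Gp$ is closed, and the closure of any orbit $Gx$ is contained in $Gx\cup Gp$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $c_k=d^kgd^{-k}$. Then $c_kp=d^kgp\to p$, so Lemma \ref{trichotomy} applies. Suppose (C2) holds along a subsequence. For each fixed $m$, Lemma \ref{basic}(b) shows that $d^{-m}c_k$ is a contraction for some $k$. Its conjugate $d^{-m}g$ is therefore a contraction for every $m$. But the inverses $g^{-1}d^m$ converge locally uniformly to the constant $g^{-1}p$, so they too are contractions for large $m$. This is impossible. Case (C3) is case (C2) for $g^{-1}$. So (C1) holds, and the limit fixes $p$.

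The subgroup $G^\circ G_p$ is open and contains this limit, so it contains some $c_k$. It also contains $d$, and hence $g$.

(b) Let $g_kp\to y$. Take a compact box $B$ with $y$ in its interior, and a point $z\ne p$. For large $k$, the point $g_kd^mz$ lies in $B$ when $m$ is large, and outside $B$ when $-m$ is large. So we can choose $h_k=g_kd^{m_k}$ with
\[
h_kz\in B\qquad\text{and}\qquad h_kd^{-1}z\notin B.
\]
Since $h_kp=g_kp\to y$, Lemma \ref{trichotomy} applies. The first condition excludes (C3) and the second excludes (C2). Hence $y\in Gp$.

Now let $g_kx\to y$. In case (C1), $y\in Gx$. In case (C2), $g_kp\to y$, so $y\in Gp$. In case (C3), $g_k^{-1}p\to x$, so $x\in Gp$ and again $y\in Gp$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{four}]
Clearly (c) implies (b), and (b) implies (a) by Baire's theorem.

\smallskip
{\bf(a) implies (d).} By Lemmas \ref{basic}(d) and \ref{dil}(b), the closure of an orbit is covered by at most two orbits. An orbit is a continuous injective image of a second countable manifold $G/G_x$. It is therefore a countable union of compact sets homeomorphic to cubes of dimension at most $\dim G$. By Baire's theorem one such set has interior in $\R^n$, and so $\dim G\ge n$.

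\smallskip
{\bf(e) implies (b).} For (A), the translations act transitively. The stabilizer of the origin contains the maps $x\mapsto\mu x$, and by \eqref{stab} it contains nothing else. So here $G=\R^n\rtimes\R_{>0}$.

For (E), the following symmetries, indexed by $t\in\R^n$, form a transitive group:
\begin{equation}\label{Egroup}
x_j\mapsto x_j+t_j\quad(j\in J),\qquad
x_i\mapsto \exp\Big(\varepsilon\sum_{j\in J}t_j\Big)x_i+t_i\quad(i\in I).
\end{equation}

For (P), use the translations along the hyperplane $\sum_Jx_j=0$ and the maps $(x_I,x_J)\mapsto(\mu^rx_I,\mu x_J)$. For (K), use the translations along the hyperplane $L=L'$ and the maps $x\mapsto\mu x$. In both cases these symmetries generate a group that is transitive on the hyperplane and on each open half-space.

\smallskip
{\bf(d) implies (c) and (e).} There are two cases.

\smallskip
\emph{Case 1: $G^\circ$ acts freely on $X$.} By invariance of domain, $\dim G=n$ and every $G^\circ$-orbit is open. So $G^\circ$ is transitive on $X$, and hence on each of $X_0,\dots,X_n$. Choose the scales of Theorem \ref{lie}(c) on all these lines. The continuous homomorphism $G\to\Aff^{n+1}$ is smooth. Hence $g\mapsto g0$ is a diffeomorphism of $G^\circ$ onto $\R^n$, and $U$ is smooth because $U(g0)=gU(0)$.

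The action gives an $n$-dimensional Lie algebra of vector fields of the form $\sum_i(a_ix_i+b_i)\partial_i$. No nonzero member vanishes anywhere, and for each member $V$ the derivative $VU$ is an affine function of $U$. Choose the basis
\[
V_j=\partial_j+\sum_im_{ij}x_i\partial_i,\qquad j=1,\dots,n .
\]
The determinant $\det(\delta_{ij}+m_{ij}x_i)$ never vanishes. On the $j$th axis it equals $1+m_{jj}x_j$, so $m_{jj}=0$. On the $(j,k)$ coordinate plane it then equals $1-m_{jk}m_{kj}x_jx_k$, so $m_{jk}m_{kj}=0$. Direct calculation gives
\[
[V_j,V_k]=m_{jk}\partial_j-m_{kj}\partial_k .
\]

Let $I$ be the set of $i$ such that $m_{ik}\ne0$ for some $k$, and let $J$ be its complement. For $i\in I$, the bracket formula shows that $\partial_i$ belongs to the algebra. So $\partial_iU$ is an affine function of $U$. It is nonnegative and $U$ takes all real values, so it is a constant $c_i$, which is positive by strong monotonicity. Thus
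\[
U(x)=\sum_{i\in I}c_ix_i+W(x_J).
\]
For $j\in J$, write $V_jU=\mu_jU+\nu_j$. Setting $x_I=0$ gives $\partial_jW=\mu_jW+\nu_j$.

If all $\mu_j$ vanished, $U$ would be affine and $G^\circ$ would contain dilations, which is excluded in this case. So some $\mu_l\ne0$. Equality of mixed partial derivatives gives $\mu_j\nu_l=\mu_l\nu_j$ for all $j\in J$, and therefore
\[
W+\nu_l/\mu_l=C\exp\Big(\sum_{j\in J}\mu_jx_j\Big).
\]
Strong monotonicity gives $C\mu_j>0$ for all $j\in J$. The set $I$ is nonempty because $U$ takes all real values. Affine changes of scale now give (E), with $\varepsilon$ the sign of $C$.

In these scales a symmetry fixing the origin multiplies each $x_i$ by a constant and changes (E) by an affine map. The constants for $j\in J$ must then equal $1$. Such a symmetry is not a dilation, so it is the identity. Hence $G$ is exactly the group \eqref{Egroup}.

\smallskip
\emph{Case 2: $G^\circ$ contains a contraction $d$, with centre $p$.} Suppose first that $G_p$ is discrete. Then $G^\circ p$ is open by invariance of domain. It is invariant under $d^{-1}$, so it equals $X$. The map $g\mapsto gp$ from $G^\circ$ to $X$ is then a covering of a simply connected space, hence injective. This contradicts $dp=p$.

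So by \eqref{stab} we can write $G_p=\{h_t:t\in\R\}$, with $h_t$ a contraction for $t<0$. By Lemma \ref{dil}(a), $G$ is connected. Each line $X_i$, $0\le i\le n$, is of one of two kinds.

If $G$ moves $p_i$, then the orbit of $p_i$ is an open interval invariant under $d^{-1}$, so it is all of $X_i$. Take the scale of Theorem \ref{lie}(c) with $p_i=0$. In it, $h_ts=e^{a_it}s$ for some $a_i>0$.

If $G$ fixes $p_i$, then the two half-lines are orbits, because $G_p$ is transitive on each. By (T2) and Theorem \ref{lie}(b), each half-line has a coordinate in which $G$ acts affinely. In that coordinate $d$, having no fixed point, is a nonzero translation. If some $g$ had slope different from $1$ there, $d^kgd^{-k}$ would send every point towards an end of the half-line, contrary to Lemma \ref{dil}(a). So every $g$ commutes with $d$ on $X_i$. We choose a scale on $X_i$ with $p_i=0$ and $h_ts=e^ts$, and put $a_i=1$.

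Given $g\in G$, let $h\in G_p$ be a limit point of $d^kgd^{-k}$. On a line of the first kind, $h$ is the linear part of $g$. On a line of the second kind, $h$ agrees with $g$. So $gh^{-1}$ acts as a translation, possibly zero, on each of the $n+1$ lines.

It follows that the orbit $N=G0$ is a subgroup of $\R^n$, and that
\begin{equation}\label{equiv}
U(x+u)=U(x)+U(u)\quad(u\in N),\qquad U(h_tx)=e^{a_0t}U(x).
\end{equation}
The subgroup $N$ is connected, and it is closed by Lemma \ref{dil}(b). So it is a linear subspace, of dimension at least $\dim G-1\ge n-1$, and $U$ is linear on it. If $N=\R^n$, we have (A) and one orbit.

Otherwise $N$ is the kernel of a nonzero linear form $M$. Since $N$ is invariant under $h_t$, the numbers $a_i$ have a common value $a$ on the support of $M$, and $M\circ h_t=e^{at}M$. There are thus exactly three orbits: $N$ and its two open half-spaces.

Normalize $M$ so that $M(w)=1$ for some coordinate unit vector $w$. Let $\ell$ be the linear form that equals $U$ on $N$ and vanishes at $w$. By \eqref{equiv},
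\[
U(x)=\ell(x)+\varphi(M(x)),\qquad
\varphi(s)=U(sw)=\begin{cases}\alpha s^r,&s\ge0,\\-\beta|s|^r,&s<0,\end{cases}
\]
where $r=a_0/a$ and $\alpha,\beta>0$. Also $\ell\circ h_t=e^{a_0t}\ell$.

If $r=1$, then $U$ is the minimum or the maximum of $\ell+\alpha M$ and $\ell+\beta M$. Each form agrees with $U$ on a half-space, so its coefficients are positive. This gives (K).

If $r\ne1$, the support $I$ of $\ell$ and the support $J$ of $M$ are disjoint, since $a_i=a_0$ on $I$ and $a_i=a$ on $J$. By strong monotonicity they cover all indices and all the coefficients are positive. Linear changes of scale give (P).

The side conditions in (e) hold. For if the two forms in (K) were proportional or differed in only one coefficient, or if $I$ were empty or $|J|=1$ in (P), a change of scales would give (A), which has only one orbit.

\smallskip
{\bf The remaining assertions.} In (A), (P) and (K), every one-variable section maps onto $\R$. In (E), the sections in a variable of $J$ do not, although (E) takes all real values. This proves the assertion on unrestricted solvability, and shows that a structure of the form (E) has none of the other forms.

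Next, suppose a structure of the form (P) or (K) also had the form (A) in other scales. The translations along its hyperplane are commutators of the symmetries listed above. So they are translations in the scales of (A) as well. They induce all translations of every factor, since the hyperplane is not a coordinate hyperplane. Hence the two scales on each factor are affinely related, and the indifference sets of (P) or (K) are hyperplanes. This is false.

Cases 1 and 2 show that one orbit occurs only for (A) and (E), and that dimension $n+1$ occurs only for (A). The assertions on orbits and dimensions follow.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{eight}]
We argue according to the dimension of $G$.

\smallskip
\emph{Dimension at least $2$.} We use the preceding proof. In Case 1, $G$ is the group \eqref{Egroup}, which for $n=2$ is isomorphic to $\Aff$. In Case 2, either $G=\R^2\rtimes\R_{>0}$, or $G=N\rtimes G_p$ where $N$ is a line expanded by $h_t$ for $t>0$. The latter group is again $\Aff$.

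\smallskip
\emph{Dimension $1$.} Here $G^\circ\cong\R$. If $G^\circ$ has a fixed point in both factors, it fixes an alternative $p$. By Theorem \ref{lie}(a) it fixes no other. Since $G^\circ$ is normal, $G=G_p\cong\R$.

Otherwise $G^\circ$ is simply transitive on one factor, say $X_1$. Use the scale of Theorem \ref{lie}(c), and let $H$ be the stabilizer of $0\in X_1$. Then $H$ is discrete, $G=G^\circ\rtimes H$, and $H$ acts on $G^\circ$ by positive multipliers. If $G$ has no dilation, $H$ acts freely and properly on the line $\{0\}\times X_2$, so it is trivial or $\Z$ by (F2). If $G$ has a dilation, conjugation by $G^\circ$ gives one whose centre $p$ has $p_1=0$. Then $G_p\subseteq H$, and Lemma \ref{dil}(a) and \eqref{stab} give $H=G_p\cong\Z$. So $G$ is $\R$, $\R\times\Z$ or $\R\rtimes_\lambda\Z$.

\smallskip
\emph{Dimension $0$.} If $G$ has a dilation, then $G=G_p\cong\Z$ by Lemma \ref{dil}(a) and \eqref{stab}. Otherwise $G$ acts freely and properly on the plane, so it is the fundamental group of the surface $X/G$. If $G$ acts freely on $X_1$, it is abelian by (T3). The torsion-free abelian fundamental groups of surfaces are $\{1\}$, $\Z$ and $\Z^2$.

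It remains to treat the case in which some $s\in X_1$ has a nontrivial stabilizer $H$. This group acts freely and properly on $\{s\}\times X_2$. By (F2) it is generated by an element $h$ with $ht>t$ for all $t\in X_2$. The images of $T=[0,h0]$ under $H$ cover $X_2$.

Let $T'\subset X_1$ be a compact interval and suppose $gs\in T'$. For a suitable $m$ we have $0\in gh^mT$, so $gh^m(\{s\}\times T)$ meets $T'\times\{0\}$. By properness only finitely many elements of $G$ have this property. Since $gh^ms=gs$, the orbit $Gs$ meets $T'$ in a finite set. By (F2), $H$ is normal and $G/H$ is trivial or $\Z$. A conjugate of $h$ generates $H$ and moves the points of $X_2$ upwards, so it equals $h$. Therefore $G\cong\Z$ or $G\cong\Z^2$.

\smallskip
Examples 1--3 below realize all the groups.
\end{proof}

\section{Examples}

The first three examples complete the proof of Theorem \ref{eight}. We write $(x,y)$ for a point of the plane.

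\medskip
\noindent{\bf 1.} Let $U=x+y$ on an open box. A continuous additive representation is unique up to affine maps with a common positive slope (Debreu, 1960). So the symmetries are the maps $(\mu x+b,\mu y+b')$ that carry the box onto itself. The boxes $(0,1)^2$, $\R\times(0,1)$, $\R\times(0,\infty)$ and $\R^2$ give the groups $\{1\}$, $\R$, $\Aff$ and $\R^2\rtimes\R_{>0}$.

\medskip
For the next two examples, let $\Sigma$ be the set of points that lie in no open box on which $\succsim$ has a continuous additive representation. This set is invariant under $G$. We use the classical curvature test of web geometry: where $U$ is smooth with positive partial derivatives, $\Sigma$ contains the open set on which
\[
\kappa=\partial_x\partial_y\log(U_x/U_y)
\]
is nonzero. To check this, let $f(x)+\tilde f(y)$ be a continuous representation on an open box. The monotone function $f$ is differentiable somewhere. Following the smooth indifference curves shows that $\tilde f$, and then $f$, is differentiable everywhere, with $f'(x)U_y=\tilde f'(y)U_x$. If one derivative vanished at a point, both would vanish identically. So $U_x/U_y=f'(x)/\tilde f'(y)$, and $\kappa=0$ on the box.

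\medskip
\noindent{\bf 2.} Let $\phi\ne0$ be smooth, with compact support in $(0,\tfrac12)^2$ and partial derivatives less than $1$ in absolute value. For $\Lambda=\Z\times\{0\}$ or $\Lambda=\Z^2$, put
\[
U(x,y)=x+y+\sum_{(k,l)\in\Lambda}\phi(x-k,y-l)\qquad\text{on }\R^2.
\]
The function $\kappa$ is not identically zero. Otherwise $\log(U_x/U_y)$, which vanishes on both axes, would vanish everywhere. That would give $\phi_x=\phi_y$ and hence $\phi=0$.

So $\Sigma$ has a connected component with nonempty interior, and this component is bounded. The group $G^\circ$ preserves it and therefore fixes the corners of its bounding box. By Theorem \ref{lie}(a), $G$ is discrete. It contains $\Lambda$. For $\Lambda=\Z^2$, the list of discrete groups gives $G\cong\Z^2$.

For $\Lambda=\Z\times\{0\}$, $G$ fixes the two ends of the bounded projection of $\Sigma$ on $X_2$. So it has no dilation, and it acts freely and properly on a horizontal line. Hence $G\cong\Z$.

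\medskip
\noindent{\bf 3.} Let $U=x+y+\psi(x-y)$ on $\R^2$, where either
\[
\psi(s)=\delta\sin s\qquad\text{or}\qquad
\psi(s)=\delta s\sin\Big(\frac{2\pi\log|s|}{\log\lambda}\Big),\quad\psi(0)=0 .
\]
Take $\delta>0$ so small that $|\psi'|\le\frac12$ away from $0$. The second choice is of the log-periodic kind found in Luce and Narens (1985).

For $x>y$, $\log(U_x/U_y)$ is a bounded nonconstant smooth function of $x-y$. So $\kappa\not\equiv0$, and $\Sigma$ has nonempty interior. For the two-factor structures of Theorem \ref{four}, $\Sigma$ is nowhere dense. Hence $\dim G=1$, and $G^\circ$ consists of the diagonal translations.

Every symmetry normalizes $G^\circ$. So it has the form $(\mu x+b,\mu y+b')$ and acts on the value line with the same slope $\mu$. The condition for such a map to be a symmetry is that $\psi(\mu s+b-b')-\mu\psi(s)$ be constant. For the first $\psi$, this means $\mu=1$ and $b-b'\in2\pi\Z$, so $G\cong\R\times\Z$. The second $\psi$ fails to be differentiable exactly at $0$. So $b=b'$, and then $\mu$ is an integer power of $\lambda$. Thus $G\cong\R\rtimes_\lambda\Z$.

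\medskip
The fourth example shows that transitivity cannot be dropped from Theorem \ref{lie}(c).

\medskip
\noindent{\bf 4.} Let $\theta_t$ be the flow of a bounded smooth vector field on $\R$ that is zero on $(-\infty,0]$ and positive elsewhere. The function $U(x,y)=x+\theta_x(y)$ represents a structure, and $(x,y)\mapsto(x+t,\theta_{-t}(y))$ is a symmetry. For $t\ne0$ it fixes a half-line of $X_2$ pointwise without fixing all of $X_2$. So the action on $X_2$ is not finitely unique, and it is not affine in any scale.

\medskip
The last example concerns the standing hypotheses.

\medskip
\noindent{\bf 5.} Order $\R^n$ lexicographically, first by $x_1$ and then by $x_2+\dots+x_n$. This relation is complete, transitive, strongly monotonic and homogeneous. It is restrictedly solvable in every factor but the first. It has no real representation, and every increasing homeomorphism of the first factor gives a symmetry.

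The relation represented by $\min_ix_i$ is continuous and restrictedly solvable, but only weakly monotonic. Every increasing homeomorphism of $\R$, applied to all coordinates, is a symmetry. In neither example is the symmetry group a Lie group.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Acz\'el, J., F. S. Roberts and Z. Rosenbaum (1986): ``On scientific laws without dimensional constants,'' \emph{Journal of Mathematical Analysis and Applications}, 119, 389--416.

Alper, T. M. (1987): ``A classification of all order-preserving homeomorphism groups of the reals that satisfy finite uniqueness,'' \emph{Journal of Mathematical Psychology}, 31, 135--154.

Barlotti, A. and K. Strambach (1983): ``The geometry of binary systems,'' \emph{Advances in Mathematics}, 49, 1--105.

Cartan, \'E. (1908): ``Les sous-groupes des groupes continus de transformations,'' \emph{Annales scientifiques de l'\'Ecole Normale Sup\'erieure}, 25, 57--194.

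Cohen, M. and L. Narens (1979): ``Fundamental unit structures: a theory of ratio scalability,'' \emph{Journal of Mathematical Psychology}, 20, 193--232.

d'Aspremont, C. and L. Gevers (1977): ``Equity and the informational basis of collective choice,'' \emph{Review of Economic Studies}, 44, 199--209.

Debreu, G. (1954): ``Representation of a preference ordering by a numerical function,'' in \emph{Decision Processes}, 159--165. New York: Wiley.

Debreu, G. (1960): ``Topological methods in cardinal utility theory,'' in \emph{Mathematical Methods in the Social Sciences}, 16--26. Stanford University Press.

Gehring, F. W. and G. J. Martin (1987): ``Discrete quasiconformal groups I,'' \emph{Proceedings of the London Mathematical Society}, 55, 331--358.

Ghosh, A., M. A. Khan and M. Uyan{\i}k (2022): ``Continuity postulates and solvability axioms in economic theory and in mathematical psychology: a consolidation of the theory of individual choice,'' arXiv:2202.08415.

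Ghys, \'E. (2001): ``Groups acting on the circle,'' \emph{L'Enseignement Math\'ematique}, 47, 329--407.

Gonzales, C. (2000): ``Two factor additive conjoint measurement with one solvable component,'' \emph{Journal of Mathematical Psychology}, 44, 285--309.

Gonzales, C. (2003): ``Additive utility without restricted solvability on every component,'' \emph{Journal of Mathematical Psychology}, 47, 47--65.

Krantz, D. H., R. D. Luce, P. Suppes and A. Tversky (1971): \emph{Foundations of Measurement, Volume I}. New York: Academic Press.

Krantz, D. H. and A. Tversky (1971): ``Conjoint-measurement analysis of composition rules in psychology,'' \emph{Psychological Review}, 78, 151--169.

Luce, R. D. (1959): ``On the possible psychophysical laws,'' \emph{Psychological Review}, 66, 81--95.

Luce, R. D. and M. Cohen (1983): ``Factorizable automorphisms in solvable conjoint structures I,'' \emph{Journal of Pure and Applied Algebra}, 27, 225--261.

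Luce, R. D. and L. Narens (1983): ``Symmetry, scale types, and generalizations of classical physical measurement,'' \emph{Journal of Mathematical Psychology}, 27, 44--85.

Luce, R. D. and L. Narens (1985): ``Classification of concatenation measurement structures according to scale type,'' \emph{Journal of Mathematical Psychology}, 29, 1--72.

Montgomery, D. and L. Zippin (1955): \emph{Topological Transformation Groups}. New York: Interscience.

Narens, L. (1981): ``On the scales of measurement,'' \emph{Journal of Mathematical Psychology}, 24, 249--275.

Roberts, K. W. S. (1980): ``Interpersonal comparability and social choice theory,'' \emph{Review of Economic Studies}, 47, 421--439.

Tversky, A. and D. Kahneman (1992): ``Advances in prospect theory: cumulative representation of uncertainty,'' \emph{Journal of Risk and Uncertainty}, 5, 297--323.

\endgroup
\end{document}
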